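# Optimal internal representations in feedback neural networks for targets with any number of frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a feedback network is a regression on the activity that the target evokes in its reservoir. For linear Gaussian reservoirs of connectivity strength $g<1$, Susman, Mastrogiuseppe, Brenner and Barak found that, among pure sinusoids, this activity is best conditioned and has the highest dimensionality at the frequency $\sqrt{1-g^2}$. We treat targets with any number $K$ of Fourier modes, up to the network size $N$. For $N\to\infty$ at fixed $K$, we obtain the optimal condition number and dimensionality exactly and show that a unique power spectrum attains them. The resulting cost per mode remains valid for all $K=o(N)$. When $K/N\to\alpha\in(0,1]$, a different law holds. We compute the exponential growth rate of the optimal condition number, and prove that the frequencies of every asymptotically optimal target follow one explicit algebraic density. Their median magnitude rises with $\alpha$ from $\sqrt{1-g^2}$ to $1$. As a by-product, we obtain the exponential order of every eigenvalue of the controllability Gramian of the reservoir.

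## 1 Introduction

Many recurrent systems communicate with their surroundings through a few channels only. Echo state networks model this situation: a scalar readout of a random reservoir is fed back as input, and the readout weights are fitted by least squares [1, 2]. The sensitivity of that fit to noise is governed by the correlation matrix of reservoir activity, which depends on both the reservoir and the target.

Susman et al. [3] computed this dependence for an infinite linear reservoir driven by one sinusoid. The correlation matrix then has rank two, and diagonalizing it reveals a resonance at $\omega^*=\sqrt{1-g^2}$. There the condition number is smallest and the participation ratio is largest. In their simulations, training was most accurate near this frequency.

Less is known about richer targets. Schuessler et al. [4] showed, for $N\to\infty$, that the readout norm grows exponentially with the number of imposed modes. General results on Lyapunov and Sylvester equations give one-sided bounds on the decay of principal components [5, 6, 7, 8]. Three questions remain. Which target with $K$ modes does a random reservoir represent best? How good is that representation? And what changes when $K$ is comparable to $N$? In the last case the relevant eigenvalues are exponentially small, far below the fluctuations of the correlation matrix, so averaging that matrix over networks gives no information about them.

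In this work we answer these questions for the linear model of [3]. We first solve the infinite network exactly. We then control finite networks in relative error for $K=o(N)$. Finally, we reduce the regime $K\propto N$ to an extremal problem for polynomials, which we solve explicitly. Together, these results give the logarithm of the optimal condition number to leading order for every $2\le K\le N$.

## 2 Results

### 2.1 Open loop: representing a general target

The driven reservoir obeys
$$\dot{\mathbf x}=-\mathbf x+\mathbf J\mathbf x+\mathbf m f(t),\tag{1}$$
with independent entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $m_i\sim\mathcal N(0,1)$, and fixed $0<g<1$. Its stationary response to $e^{i\omega t}$ is $\mathbf x_\lambda e^{i\omega t}$, where $\lambda=1+i\omega$ and $\mathbf x_\lambda=(\lambda-\mathbf J)^{-1}\mathbf m$.

We describe a real stationary target by its power spectrum $\mu$, a symmetric measure on the frequency axis. Its scale is irrelevant, so we take $d\bar\mu=d\mu/(1+\omega^2)$ to be a probability measure. White noise is the case $d\mu\propto d\omega$. A *$K$-mode target* has $\mu=\sum_{j=1}^Kp_j\delta_{\omega_j}$ with distinct $\omega_j$ and $p_j>0$. A sinusoid has $K=2$, and targets with odd $K$ contain a constant term.

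The correlation matrix of activity is
$$C=\frac1N\int\mathbf x_\lambda\mathbf x_\lambda^*\,d\mu(\omega),\tag{2}$$
with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. As in [3], we measure the quality of the representation by its dimensionality and condition number,
$$d=\frac{(\sum_k\nu_k)^2}{\sum_k\nu_k^2},\qquad c_K=\frac{\nu_1}{\nu_K}.\tag{3}$$
For a $K$-mode target, $c_K$ is the condition number of the least-squares normal equations on the span of the activity.

In large networks the overlaps $\mathbf x_\lambda^\top\bar{\mathbf x}_{\lambda'}/N$ approach [3, 4]
$$G(\omega,\omega')=\frac1{\lambda\bar\lambda'-g^2}.\tag{4}$$
We write $\nu_k^\infty$, $d^\infty$ and $c_K^\infty$ for the quantities associated with this kernel on $L^2(\mu)$. Throughout,
$$s=\sqrt{1-g^2},\qquad r=\frac{1-s}{1+s}.$$

### 2.2 Emergence of a preferred set of frequencies

In an infinite network, no target can avoid a fixed gap between successive principal components (see Appendix 4.1).

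**Theorem 1.**

(a) *Every power spectrum satisfies $\nu^\infty_{k+1}\le r\,\nu_k^\infty$ for all $k$, and $d^\infty\le1/s$. The equality $d^\infty=1/s$ holds exactly for white noise.*

(b) *Every $K$-mode target with $K\ge2$ satisfies*
$$c_K^\infty\ge r^{-(K-1)},\qquad d^\infty\le\frac1s\,\frac{1-r^K}{1+r^K}.$$
*Each of these is an equality if and only if, up to relabelling,*
$$\omega_j=s\tan\frac{\pi(2j-K-1)}{2K},\qquad p_j\propto s^2+\omega_j^2,\qquad j=1,\dots,K.\tag{5}$$

For $K=2$, Eq. (5) gives $\omega=\pm\sqrt{1-g^2}$, the resonance of [3]. In general, the preferred frequencies are the $(j-\frac12)/K$ quantiles of a Cauchy distribution, and the resonance is its half-width.

### 2.3 Finite networks with a growing number of modes

The kernel (4) describes even very small principal components of a finite network, uniformly over targets (see Appendix 4.3).

**Theorem 2.**

(a) *As $N\to\infty$, $\sup_\mu\sum_k|\nu_k-\nu_k^\infty|\to0$ in probability.*

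(b) *There are $B,\alpha_0>0$, depending only on $g$, with the following property. With probability tending to one, simultaneously for all $K\le\alpha_0N$, all $K$-mode targets and all $k\le K$,*
$$\left|\log\frac{\nu_k}{\nu_k^\infty}\right|\le BK\sqrt{\frac{K+\log N}{N}}.\tag{6}$$

By (a), the bounds on $d$ in Theorem 1 are asymptotically sharp in finite networks. By (b), the minimum of $c_K$ over $K$-mode targets satisfies
$$\min c_K=(1+o(1))\,r^{-(K-1)}\ \text{ if }K=o(N^{1/3}),\qquad(\min c_K)^{1/(K-1)}\to1/r\ \text{ if }K=o(N).$$
The target (5) achieves both. Since the estimates are uniform, tailoring the target to the realized $\mathbf J$ and $\mathbf m$ does not improve them.

### 2.4 Extensively many modes: the resonance shifts with the load

Now let $K$ be proportional to $N$. For a parameter $\gamma\in(0,1]$, define
$$\Delta(y)=(y^2-s^2)^2+4\gamma g^2(1-y^2),\tag{7}$$
$$\sigma(\omega)=\frac{\sqrt{\Delta(i\omega)}-\omega^2-s^2}{2\pi g^2(1+\omega^2)}.\tag{8}$$
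The mass $\int_{\mathbb R}\sigma\,d\omega$ is continuous and strictly increasing in $\gamma$. It tends to $0$ as $\gamma\to0$, and equals $1$ at $\gamma=1$, where $\sigma=1/(\pi(1+\omega^2))$. Given a load $\alpha\in(0,1]$, we fix $\gamma$ by $\int\sigma\,d\omega=\alpha$ and set
$$F(\alpha)=1-\log g^2-\frac1{g^2}+\frac2{g^2}\int_0^{x_1}\left[\frac{\sqrt{\Delta(x)}-g^2x}{1-x^2}-x\right]dx,\tag{9}$$
where $x_1=(1+g^2-2g\sqrt{1-\gamma})^{1/2}$. The singularity at $x=1$ is removable.

**Theorem 3.** *There are events $\mathcal E_N$, of probability tending to one, such that the following holds along every sequence of networks in $\mathcal E_N$, for all $K\le N$ with $K/N\to\alpha\in(0,1]$.*

(a) *Uniformly over all power spectra, $\frac1N\log c_K\ge F(\alpha)-o(1)$.*

(b) *Let $\omega_j$ be the $(j-\frac12)/K$ quantile of $\sigma/\alpha$, and let $p_j\propto s^2+\omega_j^2$. This $K$-mode target has $\frac1N\log c_K\to F(\alpha)$. So does white noise.*

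(c) *If a sequence of $K$-mode targets has $\frac1N\log c_K\to F(\alpha)$, then $\frac1N\sum_j\delta_{\omega_j}$ converges weakly to $\sigma(\omega)\,d\omega$.*

As $\alpha\to0$, the density $\sigma/\alpha$ tends to the Cauchy density of Theorem 1. The median of $|\omega|$ under $\sigma/\alpha$ increases strictly with $\alpha$, from $\sqrt{1-g^2}$ to $1$ (see Appendix 4.5). By (c), the target (5) is therefore exponentially suboptimal at every positive load. At full load, the integral (9) is elementary:
$$F(1)=2\log\frac{1+\sqrt{1+g^2}}{g}+\frac2{1+\sqrt{1+g^2}}.\tag{10}$$

For white noise, $C$ is a multiple of the controllability Gramian of $(\mathbf J-\mathbf I,\mathbf m)$. Part (b) thus gives the exponential order of all its eigenvalues, and its condition number is $e^{NF(1)+o(N)}$.

The proof begins by removing the randomness. Put
$$V(z)=\frac{|z|^2}{g^2}+\log g^2-1,\qquad\|P\|_V=\sup_{z\in\mathbb C}|P(z)|e^{-NV(z)/2}.$$
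To a readout $\mathbf n\in\mathbb C^N$ we associate the numerator of its transfer function, $P_{\mathbf n}(z)=\mathbf n^\top\operatorname{adj}(z-\mathbf J)\,\mathbf m$.

**Proposition 4.** *There are events $\mathcal E_N$, of probability tending to one, on which $\mathbf n\mapsto P_{\mathbf n}$ is a linear bijection onto the polynomials of degree less than $N$. On these events, uniformly in $\mathbf n\neq0$ and $\mu$, we have $\nu_1=e^{o(N)}$ and*
$$\frac{\mathbf n^\top C\bar{\mathbf n}}{\|\mathbf n\|^2}=e^{o(N)}\,\mathcal R(P_{\mathbf n}),\qquad\mathcal R(P)=\frac1{\|P\|_V^2}\int\left|\frac{P(\lambda)}{\lambda^{N-1}}\right|^2d\bar\mu.\tag{11}$$

We prove this in Appendix 4.4. Appendix 4.5 solves the equilibrium problem associated with $\mathcal R$, and Appendix 4.6 deduces Theorem 3.

## 3 Discussion

The resonance of [3] is the first member of a family of optimal targets, which extends until the number of modes equals the number of units. Our results also quantify the benefit of approaching the instability at $g=1$. An infinite network admits a $K$-mode target with condition number at most $\bar c$ exactly when
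$$K\le1+\frac{\log\bar c}{2\operatorname{artanh}\sqrt{1-g^2}},$$
and no scalar input produces a dimensionality above $(1-g^2)^{-1/2}$. Independent noise injected into every unit behaves very differently and gives a dimensionality proportional to $N$ [9].

Several ideas in the proofs come from earlier work. The gap inequality in Theorem 1 is an instance of the low-rank displacement argument of Penzl [5] and Beckermann and Townsend [6]; the sharp optima and their equality cases are our addition. The authors of [6] note that their bounds are usually not asymptotically sharp. For indices proportional to the matrix size they point to discrete Zolotarev problems, which were studied by constrained potential theory in [10]. Theorem 3 gives matching bounds in that regime for a non-normal random matrix.

The Gaussian Hessenberg reduction is known, and was used for a fixed number of Krylov steps in [11]. The second-moment computation in Appendix 4.4 follows the one for characteristic polynomials in [12]. Verifying an equilibrium measure by continuing $\bar z$ analytically is a standard method; see [13] for a different problem, with a hard wall.

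Our statements concern linear reservoirs and the two quality measures (3). We have adopted from [3] the use of these measures as predictors of training error. We prove nothing about non-linear networks, for which the corresponding optimization remains open.

## References

1. H. Jaeger and H. Haas. Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. *Science* 304, 2004.
2. D. Sussillo and L. F. Abbott. Generating coherent patterns of activity from chaotic neural networks. *Neuron* 63, 2009.
3. L. Susman, F. Mastrogiuseppe, N. Brenner and O. Barak. Quality of internal representation shapes learning performance in feedback neural networks. arXiv:2011.06066.
4. F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic and O. Barak. Dynamics of random recurrent networks with correlated low-rank structure. arXiv:1909.04358.
5. T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* 40, 2000.
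6. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.
7. J. Baker, M. Embree and J. Sabino. Fast singular value decay for Lyapunov solutions with nonnormal coefficients. arXiv:1410.8741.
8. A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.
9. Y. Hu and H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLoS Comput. Biol.* 18, 2022.
10. B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constr. Approx.* 32, 2010.
11. T. Chen, A. Greenbaum and T. Trogdon. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042.
12. C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 2022.
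13. M. Bouali. Elliptic Ginibre ensembles under half-plane and index constraints. arXiv:2612.41464.
14. Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
15. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
16. E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## 4 Appendix

### 4.1 Analysis of infinite networks: proof of Theorem 1

Let $\zeta=(s-i\omega)/(s+i\omega)$, so that $\zeta=e^{-i\theta}$ when $\omega=s\tan(\theta/2)$. Expanding both sides shows that
$$(1-r)(\lambda\bar\lambda'-g^2)=(s+i\omega)(s-i\omega')(1-r\zeta\bar\zeta').$$
Regard $d\tau=d\mu/(s^2+\omega^2)$ as a measure on the unit circle, and rescale it to mass one. Multiplication by $s+i\omega$ turns $G$ into the operator on $L^2(\tau)$ with kernel $(1-r)/(1-r\zeta\bar\zeta')$. Thus
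$$G=(1-r)\sum_{l\ge0}r^l\Pi_l=r\,UGU^*+(1-r)\Pi_0,\tag{12}$$
where $\Pi_l$ projects onto the unit vector $\zeta^l$, and $U$ is the unitary operator of multiplication by $\zeta$. In this subsection we drop the superscript $\infty$.

**Inequalities.** Since $\Pi_0$ has rank one, Weyl's inequality gives $\nu_{k+1}\le r\nu_k$. Hence $c_K\ge r^{-(K-1)}$.

Let $K$ be the number of modes, or $K=\infty$ for part (a). Put $\nu_k^*=(1-r)r^{k-1}/(1-r^K)$ for $k\le K$. Both $\nu$ and $\nu^*$ sum to one, and $\nu_k/\nu_k^*$ is non-increasing. So there is a $k_0$ with $\nu_k\ge\nu_k^*$ for $k\le k_0$ and $\nu_k\le\nu_k^*$ afterwards. Then
$$\sum\nu_k^2-\sum\nu_k^{*2}=\sum(\nu_k-\nu_k^*)^2+2\sum(\nu_k^*-\nu_{k_0}^*)(\nu_k-\nu_k^*),$$
and all terms on the right are non-negative. Since $\sum\nu_k^{*2}=s(1+r^K)/(1-r^K)$, the bounds on $d$ follow. Equality in a bound on $d$ or on $c_K$ is equivalent to $\nu=\nu^*$.

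**Equality.** Suppose that $\nu=\nu^*$. By (12), $\operatorname{tr}(G-(1-r)\Pi_0)^2=r^2\operatorname{tr}G^2$. This rearranges to
$$\langle G1,1\rangle=\tfrac12\left[(1+r)\operatorname{tr}G^2+1-r\right]=\frac{1-r}{1-r^K}=\nu_1.$$
So the top eigenvector is $v_1=1$. For $1\le k<K$, the eigenvector $v_{k+1}$ is orthogonal to $1$, and (12) gives $GU^*v_{k+1}=\nu_kU^*v_{k+1}$. The non-zero eigenvalues are simple, so $v_{k+1}\propto Uv_k$. Therefore the functions $\zeta^l$, $0\le l<K$, are orthonormal in $L^2(\tau)$.

If $K=\infty$, this makes $\tau$ uniform, which means $d\mu\propto d\omega$. If $K<\infty$, the square matrix $(\sqrt{\tau_j}\,\zeta_j^l)$ is unitary. Orthonormality of its rows gives $\tau_j=1/K$ and $(\zeta_i\bar\zeta_j)^K=1$. So the $\zeta_j$ form a regular polygon. This polygon is symmetric under conjugation and avoids $\zeta=-1$, and the only such polygon is (5).

Conversely, for these measures (12) gives $\nu=\nu^*$ directly. ∎

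### 4.2 Statistics of the random connectivity

We use two published facts about matrices with independent standard Gaussian entries.

- If $X_k$ is $k\times k$ and $t$ is fixed, then $\limsup_k\|(X_k/\sqrt k)^t\|\le t+1$ almost surely [14].
- For $l\le N$, the singular values of an $N\times l$ matrix lie within $\sqrt l+a$ of $\sqrt N$ with probability at least $1-2e^{-a^2/2}$ [15, Theorem II.13].

Fix $\rho\in(g,1)$ and choose $t$ with $(t+2)g^t<\rho^t$. By the first fact and submultiplicativity, there is a constant $M$ such that, with probability tending to one,
$$\|\mathbf J^l\|\le M\rho^l\quad\text{for all }l\ge0.\tag{13}$$

Let $\mathbf e_1,\dots,\mathbf e_N$ be the Gram–Schmidt basis of $\mathbf m,\mathbf{Jm},\mathbf J^2\mathbf m,\dots$, and let $\mathcal K_l$ be the complex span of the first $l$ vectors. In this basis $\mathbf J$ is upper Hessenberg. Let $\beta_l=\mathbf e_{l+1}^\top\mathbf{Je}_l$, and let $H_k$ be the trailing $k\times k$ block.

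The vectors $\mathbf m,\mathbf{Je}_1,\dots,\mathbf{Je}_{l-1}$ determine $\mathbf e_1,\dots,\mathbf e_l$. Given these vectors, the restriction of $\mathbf J$ to $\mathcal K_{l-1}^\perp$ still has independent $\mathcal N(0,g^2/N)$ entries. By induction on $l$, the basis exists almost surely, and:

- $g\mathbf m/\sqrt N,\mathbf{Je}_1,\dots,\mathbf{Je}_N$ are independent $\mathcal N(0,g^2\mathbf I/N)$ vectors;
- $N\beta_l^2/g^2$ has the law $\chi^2_{N-l}$;
- $H_k$ is orthogonally similar to a $k\times k$ matrix with independent $\mathcal N(0,g^2/N)$ entries.

Apply the singular value bound with $a=2\sqrt{\log N}$ and take a union bound over $l<N$. With probability tending to one, for all $l<N$, $\mathbf v\in\mathcal K_l$ and $b\in\mathbb C$, not both zero,
$$\left|\frac{\|\mathbf{Jv}+b\mathbf m\|}{(g^2\|\mathbf v\|^2+N|b|^2)^{1/2}}-1\right|\le\frac{\sqrt{l+1}+2\sqrt{\log N}}{\sqrt N}.\tag{14}$$
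Iterating (14) on polynomials in $\mathbf J$ of fixed degree and polarizing gives, for fixed $k$ and $l$,
$$\tfrac1N(\mathbf J^k\mathbf m)^\top\mathbf J^l\mathbf m\to g^{2k}\delta_{kl}\quad\text{in probability}.\tag{15}$$

### 4.3 Analysis of finite networks: proof of Theorem 2

**Part (a).** On the event (13), $\mathbf x_\lambda=\sum_l\lambda^{-l-1}\mathbf J^l\mathbf m$. Each function $\lambda^{-l-1}$ has norm at most one in $L^2(\mu)$. The non-zero eigenvalues of $C$ are those of the kernel $\mathbf x_\lambda^\top\bar{\mathbf x}_{\lambda'}/N$, whose distance from $G$ in trace norm is at most
$$\sum_{k,l}\left|\tfrac1N(\mathbf J^k\mathbf m)^\top\mathbf J^l\mathbf m-g^{2k}\delta_{kl}\right|.$$
This sum does not depend on $\mu$, and tends to zero by (13) and (15). By Lidskii's inequality it bounds $\sum_k|\nu_k-\nu_k^\infty|$.

**Part (b).** We work on the events (13) and (14). Implied constants depend only on $g$. For $h\in\mathbb C^K$ and $0<a<1$, put
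$$Q(h)=\frac1N\Big\|\sum_jh_j\mathbf x_{\lambda_j}\Big\|^2,\qquad Q_a(h)=\sum_{l\ge0}a^{2l}\Big|\sum_jh_j\lambda_j^{-l-1}\Big|^2.$$
Then $\nu_k$ and $\nu_k^\infty$ are the eigenvalues of $Q$ and $Q_g$ relative to the form $\sum_j|h_j|^2/p_j$. By the min–max principle, it suffices to bound $|\log(Q/Q_g)|$.

*Step 1: the activity lies near a Krylov space.* Let $q(z)=\prod_j(1-z/\lambda_j)$. Every $\mathbf v$ in the span of the $\mathbf x_{\lambda_j}$ satisfies $q(\mathbf J)\mathbf v\in\mathcal K_K$. Let $\phi$ be the Taylor polynomial of $1/q$ of degree $n-1$, and let $\psi=1-q\phi$. Then $\mathbf v-\psi(\mathbf J)\mathbf v\in\mathcal K_{K+n}$.

The coefficients of $\psi=q\,(1/q-\phi)$ vanish below degree $n$. Since $|\lambda_j|\ge1$, they are dominated by those of $(1+z)^K(1-z)^{-K}$. Hence
$$\|\psi(\mathbf J)\|\le M\rho^{n/2}\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^K\le\frac1N$$
for a suitable $n=O(K+\log N)$. For small $\alpha_0$ and large $N$, we have $K+n<N$. So for all such $\mathbf v$ the ratio in (14) lies in $[e^{-\epsilon},e^\epsilon]$, with $\epsilon=O(\sqrt{(K+\log N)/N})$. Decreasing $\alpha_0$ if needed, we may assume $ge^{\pm\epsilon}\in[g/2,\rho]$.

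*Step 2: comparison with two infinite networks.* Take $\mathbf v=\sum_jh_j\lambda_j^{-1}\mathbf x_{\lambda_j}$ and $b=\sum_jh_j/\lambda_j$. Since $\mathbf{Jx}_\lambda+\mathbf m=\lambda\mathbf x_\lambda$, we have $\mathbf{Jv}+b\mathbf m=\sum_jh_j\mathbf x_{\lambda_j}$. By Step 1, $Q(h)$ is within a factor $e^{2\epsilon}$ of
$$g^2Q\big((h_j/\lambda_j)_j\big)+\Big|\sum_jh_j/\lambda_j\Big|^2.$$
Iterate this relation. The remainder tends to zero because $ge^\epsilon<1$, and we obtain
$$e^{-2\epsilon}Q_{ge^{-\epsilon}}\le Q\le e^{2\epsilon}Q_{ge^\epsilon}.$$

*Step 3: changing the connectivity strength.* The form $Q_a(h)$ is the mean of $|\varphi|^2$ on the circle $|z|=a$, where $\varphi(z)=\sum_jh_j/(\lambda_j-z)$. For $g/2\le a\le a'\le\rho$, let
$$\mathcal B(z)=\prod_j\frac{a(z-\lambda_j)}{\bar\lambda_jz-a^2}.$$
This product has modulus one on $|z|=a$, and $|\mathcal B'/\mathcal B|=O(K)$ on $a\le|z|\le\rho$. The function $\varphi\mathcal B$ is holomorphic on $|z|\ge a$, including infinity, so its mean square on circles decreases with the radius. Hence $Q_{a'}\le e^{O(K(a'-a))}Q_a$. With Step 2 this gives $|\log(Q/Q_g)|=O(K\epsilon)$, which is (6). ∎

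### 4.4 Reduction to polynomials: proof of Proposition 4

Below, $o(N)$ is meant in probability. The events $\mathcal E_N$ are obtained by letting the tolerance decrease slowly enough with $N$.

**Preliminaries.** By (13), the ratio $\|\lambda\mathbf x_\lambda\|/\|\mathbf m\|$ lies between two positive constants. So does $\operatorname{tr}C$, and hence $\nu_1=e^{o(N)}$.

Given $\mathbf J$, the variable $\mathbf m^\top\mathbf J^l\mathbf m$ has mean $\operatorname{tr}\mathbf J^l$ and variance at most $2N\|\mathbf J^l\|^2$. So (15) gives $\operatorname{tr}\mathbf J^l=o(N)$ for each $l\ge1$. Together with (13),
$$\sup_{|\lambda|\ge1}\big|\log|\det(\mathbf I-\mathbf J/\lambda)|\big|\le\sum_{l\ge1}|\operatorname{tr}\mathbf J^l|/l=o(N).$$
Since $\mathbf n^\top\mathbf x_\lambda=P_{\mathbf n}(\lambda)/\det(\lambda-\mathbf J)$, it remains to prove bijectivity and $\|P_{\mathbf n}\|_V=e^{o(N)}\|\mathbf n\|$.

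The monomials have norms
$$b_l^2:=\|z^l\|_V^2=(l/e)^l\,(g^2/N)^l\,(e/g^2)^N.$$
For $P=\sum a_lz^l$, Cauchy's estimate gives $\max_l|a_l|b_l\le\|P\|_V\le\sum_l|a_l|b_l$.

**Upper bound.** Write $\operatorname{adj}(z-\mathbf J)\mathbf m=\sum_{l<N}z^l\mathbf w_l$. The coefficient of $z^l$ in any cofactor is a signed sum of at most $(N-1)!/l!$ distinct multilinear monomials of degree $N-1-l$ in the entries of $\mathbf J$. These monomials are orthogonal in $L^2$. By Stirling's bounds,
$$b_l^2\,\mathbb E\|\mathbf w_l\|^2\le b_l^2N^2\frac{(N-1)!}{l!}\left(\frac{g^2}N\right)^{N-1-l}\le\frac{eN^{5/2}}{g^2}.$$
Markov's inequality then gives $\|P_{\mathbf n}\|_V\le\|\mathbf n\|\sum_lb_l\|\mathbf w_l\|\le e^{o(N)}\|\mathbf n\|$.

**Lower bound.** We have $\mathbf e_N^\top\mathbf J^k\mathbf m=0$ for $k<N-1$, and $\mathbf e_N^\top\mathbf J^{N-1}\mathbf m=\beta:=\|\mathbf m\|\beta_1\cdots\beta_{N-1}$. Expanding the resolvent at infinity therefore shows that
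$$\mathbf n_l=\beta^{-1}(\mathbf J^\top)^l\mathbf e_N\quad\text{satisfies}\quad P_{\mathbf n_l}=z^l,\qquad0\le l<N.$$
This proves bijectivity. Since $\mathbb E|\log(\chi_k^2/k)|\to0$, we also have $\beta^2=e^{o(N)}(g^2/e)^N$.

Fix an integer $t\ge1$ and let
$$Y_k=\log^+\frac{\|H_k^t\|}{(t+1)(g^2k/N)^{t/2}}.$$
The law of $Y_k$ does not depend on $N$. The first fact of Appendix 4.2 gives $Y_k\to0$ in probability, and the second gives uniform integrability. Thus $\mathbb EY_k\to0$, and $\sum_{k\le N}Y_k=o(N)$.

By the Hessenberg structure, $(\mathbf J^\top)^l\mathbf e_N$ lies in the span of the last $l+1$ basis vectors. Write $l=at+b$ with $0\le b<t$, and apply $\mathbf J^\top$ in groups of $t$ factors. Using $\prod_{i=1}^a(it+1)^t\le(at+t)!\le l!\,(N+t)^t$, we get, uniformly in $l<N$,
$$\|(\mathbf J^\top)^l\mathbf e_N\|^2\le\|\mathbf J\|^{2b}\prod_{i=1}^a\|H_{it+1}^t\|^2\le e^{o(N)}(t+1)^{2N/t}\,l!\left(\frac{g^2}N\right)^l.$$
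Since $t$ is arbitrary, $\|\mathbf n_l\|\le e^{o(N)}b_l$ uniformly in $l$. Finally, if $P_{\mathbf n}=\sum a_lz^l$, then $\mathbf n=\sum a_l\mathbf n_l$, and so $\|\mathbf n\|\le e^{o(N)}\|P_{\mathbf n}\|_V$. ∎

### 4.5 The equilibrium distribution of frequencies

Let $L$ be the line $\operatorname{Re}z=1$. We view $\sigma$ as a measure on $L$ through $z=1+i\omega$. With $y=z-1$, define
$$Z=(|y|^2-1-g^2)^2+4(\operatorname{Im}y)^2-4g^2(1-\gamma),\qquad S=\{z:\operatorname{Re}y<0,\ Z\le0\}.$$
Let $\eta$ be area measure on $S$ divided by $\pi g^2$, and let $u(z)=\int\log|z-\xi|^2\,d(\eta+\sigma)(\xi)$.

**Lemma 5.** *The measure $\eta$ has mass $1-\alpha$, the function $u$ is continuous, and*
$$u=\log|z|^2\ \text{on }L,\qquad u=V+F(\alpha)\ \text{on }S,\qquad u\le V+F(\alpha)\ \text{on }\mathbb C.\tag{16}$$

*Proof.* **Shape of $S$.** The map $y\mapsto(|y|^2-1-g^2,\,2\operatorname{Im}y)$ is a diffeomorphism from the left half-plane onto $\{(a,b):a+1+g^2>b^2/4\}$. This image contains the closed disc of radius $2g$, on which $a+1+g^2-b^2/4\ge(1+a/2)^2>0$. So $S$ is a smooth closed Jordan domain for $\gamma<1$, and a single point for $\gamma=1$. In the variable $y$, it meets the real axis in $[-x_2,-x_1]$, where $x_2^2=1+g^2+2g\sqrt{1-\gamma}>1$. Let $\Omega=\{\operatorname{Re}z<1\}\setminus S$.

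**A branch of $\sqrt\Delta$.** For $\gamma<1$, the zeros of $\Delta$ satisfy $y^2=1-g^2e^{\pm i\vartheta}$, where $\cos\vartheta=1-2\gamma$. Exactly two of them lie in the left half-plane. At a zero, $|y|^4=\Delta(0)$, which lies strictly between $(1-g^2)^2$ and $(1+g^2)^2$. There
$$Z=|y^2-1|^2-1-2g^2|y|^2+\Delta(0)=(|y|^2-g^2)^2-1<0.$$
So both zeros are interior to $S$. Hence $\sqrt\Delta$ has a holomorphic branch $D$ near $\overline\Omega$ that is positive on $L$. It is also positive on $(-x_1,0]$, and $D=-y^2+O(1)$ at infinity. For $\gamma=1$, take $D=1+g^2-y^2$.

Put $T=(1-y^2)\bar y+g^2y$. Direct expansion gives
$$(D-T)(D+T)=(1-y^2)Z.\tag{17}$$
For $\gamma<1$, the ratio $T/D$ is therefore a constant sign on $\partial S$. At $y=-x_1$ we have $T=-2gx_1\sqrt{1-\gamma}<0$. Thus $D+T=0$ on $\partial S$. This also holds for $\gamma=1$, where both terms vanish.

**The Cauchy transform.** Define $\Gamma=1/z$ for $\operatorname{Re}z>1$, $\Gamma=\bar z/g^2$ on $S$, and on $\Omega$
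$$\Gamma=\frac1{g^2}\left[1-\frac{D+g^2y}{1-y^2}\right]=\frac{\bar z}{g^2}-\frac{D+T}{g^2(1-y^2)}.\tag{18}$$
If $y=-1$ belongs to $\overline\Omega$, it lies in $[-x_1,0]$. Then $D(-1)=g^2$, and the singularity is removable. So $\Gamma$ is holomorphic in $\Omega$, continuous across $\partial S$, and $O(1/|z|)$ at infinity. Its jump across $L$, right minus left, is
$$\frac{D(i\omega)-\omega^2-s^2}{g^2(1+\omega^2)}=2\pi\sigma(\omega).$$
Hence $\bar\partial\Gamma=\pi(\eta+\sigma)=\bar\partial\partial u$ as distributions. The function $\Gamma-\partial u$ is entire, and its means over large discs tend to zero. Therefore
$$\Gamma=\partial u=\int\frac{d(\eta+\sigma)(\xi)}{z-\xi}.$$
Letting $z\to+\infty$ shows that $\eta+\sigma$ has mass one, and that $u=\log|z|^2$ for $\operatorname{Re}z>1$. Both densities are bounded and $\sigma=O(\omega^{-2})$. So $u$ is continuous, and $u\le2\log(1+|z|)+O(1)$.

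**The maximum of $u-V$.** We have $\partial(u-V)=\Gamma-\bar z/g^2$, so $u-V$ is constant on $S$. At $z=1$ it equals $1-\log g^2-g^{-2}$. Integrating (18) along the real axis from $y=0$ to $y=-x_1$ identifies the constant with (9).

The function $u-V$ tends to $-\infty$ at infinity, so it attains a maximum. We rule out all points outside $S$.

- For $\operatorname{Re}z>1$, there is no critical point, since $1/z\ne\bar z/g^2$.
- In $\Omega$, there is none either, since (17) and (18) give $(D-T)(\Gamma-\bar z/g^2)=-Z/g^2\ne0$.
- On $L$, the left derivative with respect to $\operatorname{Re}z$ is $-2D/(g^2(1+\omega^2))<0$, so $u-V$ is larger just to the left.

The maximum is therefore attained on $S$. ∎

**Dependence on the load.** Put $\chi=4g^2(1+\omega^2)/(\omega^2+s^2)^2$, which decreases strictly in $|\omega|$. Equation (8) can be written as
$$\sigma=\frac{2\gamma}{\pi(\omega^2+s^2)(1+\sqrt{1+\gamma\chi})}.$$
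This gives the Cauchy limit as $\gamma\to0$. It also gives $\gamma\,\partial_\gamma\log\sigma=\frac12+\frac12(1+\gamma\chi)^{-1/2}$, which increases strictly in $|\omega|$. The laws of $|\omega|$ thus have strictly monotone likelihood ratios, so their median increases strictly with $\gamma$, and hence with $\alpha$.

### 4.6 Condition number at extensive load: proof of Theorem 3

We work on $\mathcal E_N$ and write $F=F(\alpha)$. By Proposition 4 and the min–max principle, the following hold up to factors $e^{o(N)}$:

- $1/c_K$ is at most the maximum of $\mathcal R$ on any subspace of dimension $N-K+1$;
- $1/c_K$ is at least the minimum of $\mathcal R$ on any subspace of dimension $K$.

Let $\hat L=L\cup\{\infty\}$. The map $z\mapsto1/z$ sends $\hat L$ to a circle, with arc length $d\omega/(1+\omega^2)$. The density of $\sigma$ with respect to this arc length is bounded. For a measure $\tau$ on $\hat L$, put
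$$A_\tau(z)=\int\log|1-z/\xi|^2\,d\tau(\xi),\qquad\Phi_\tau(z)=\int\log|1/z-1/\xi|^2\,d\tau(\xi).$$
Let $v=u-A_\sigma=\kappa+\int\log|z-\xi|^2d\eta(\xi)$, where $\kappa=\int\log|\xi|^2d\sigma$. By (16),
$$v(\lambda)-(1-\alpha)\log|\lambda|^2=-\Phi_\sigma(\lambda)\quad\text{on }L,\tag{19}$$
and both sides are continuous on $\hat L$.

Logarithmic kernels are upper semicontinuous. So if measures converge weakly and evaluation points converge, the upper limit of the potentials is at most the limiting potential. This is the *principle of descent* [16]. When the limiting potential is continuous, the bound is uniform on compact sets.

**Lemma 6.** *Let $q(z)=\prod_{i=1}^{K-1}(1-z/\xi_i)$ with $\xi_i\in L$, and suppose that $\frac1N\sum_i\delta_{\xi_i}\to\tau$ weakly on $\hat L$. Put $E=A_\tau-A_\sigma=\Phi_\tau-\Phi_\sigma$. Let $P=qR$ with $\deg R\le N-K$ and $\|P\|_V=1$. If $\lambda\in L$ tends to $\lambda_0\in\hat L$ as $N\to\infty$, then*
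$$\limsup\frac1N\log\left|\frac{P(\lambda)}{\lambda^{N-1}}\right|^2\le-F+E(\lambda_0)-\min_SE.$$

*Proof.* On compact subsets of $\operatorname{Re}z<1$, we have $\frac1N\log|q|^2\to A_\tau$ uniformly. There $\frac1N\log|R|^2\le V-A_\tau+o(1)$. On $S$, Lemma 5 gives $V-A_\tau=v-F-E\le v-F-\min_SE$. We claim that, uniformly on $L$,
$$\frac1N\log\left|\frac{R(\lambda)}{\lambda^{N-K}}\right|^2\le-\Phi_\sigma(\lambda)-F-\min_SE+o(1).\tag{20}$$

If $\alpha<1$, let $\theta=(N-K)/(N(1-\alpha))$, which tends to one. The function $\frac1N\log|R|^2-\theta v$ is subharmonic outside $S$ and bounded above at infinity. The maximum principle and (19) give (20).

If $\alpha=1$, then $S$ is a point $z_*$, and $v=\kappa=-\Phi_\sigma$ on $L$. Our bound on $R$ holds on the disc of radius $\epsilon$ about $z_*$, with an extra error that vanishes with $\epsilon$. Outside that disc, $|R(\lambda)|$ is at most $(|\lambda-z_*|/\epsilon)^{N-K}$ times its maximum on the disc. Since $N-K=o(N)$, letting $N\to\infty$ and then $\epsilon\to0$ gives (20).

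Finally, descent gives $\limsup\frac1N\log|q(\lambda)/\lambda^{K-1}|^2\le\Phi_\tau(\lambda_0)$. Adding this to (20) proves the lemma. ∎

**Proof of (a).** Choose the $\xi_i$ so that $\tau=\sigma$. Then $E=0$. The polynomials $qR$ form a subspace of dimension $N-K+1$. By Lemma 6 and compactness of $\hat L$, we have $\mathcal R\le e^{-NF+o(N)}$ on this subspace, uniformly in $\mu$.

**Proof of (b).** Let $\lambda_j=1+i\omega_j$ be the quantile points. Choose $z_1,\dots,z_{N-K}\in S$ with $\frac1N\sum\delta_{z_i}\to\eta$, and define
$$P_j(z)=e^{N\kappa/2}\prod_{i=1}^{N-K}(z-z_i)\prod_{i\ne j}(1-z/\lambda_i),\qquad j=1,\dots,K.$$
By descent, $\frac1N\log|P_j|^2\le u+o(1)$ on compact sets, uniformly in $j$. The same quantity is at most $2\log(1+|z|)+O(1)$ everywhere. So (16) gives $\|P_j\|_V^2\le e^{NF+o(N)}$.

Next we bound $P_j(\lambda_j)$ from below. Since $S$ is at positive distance from $L$, Eq. (19) gives, uniformly in $j$,
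$$\frac1N\log\left|\frac{P_j(\lambda_j)}{\lambda_j^{N-1}}\right|^2=-\Phi_\sigma(\lambda_j)+\frac1N\sum_{i\ne j}\log\left|\frac1{\lambda_j}-\frac1{\lambda_i}\right|^2+o(1).\tag{21}$$
Consecutive points $1/\lambda_i$ on the circle bound arcs of $\sigma$-mass $\alpha/K$. These arcs have length at least a constant times $1/N$. Replacing each distance in the sum by its maximum with $\epsilon$ therefore changes the right side by $O(\epsilon)$. The truncated potentials converge uniformly to a function that is at least $\Phi_\sigma$. Letting $\epsilon\to0$ shows that (21) is at least $-o(1)$.

Since $P_j(\lambda_i)=0$ for $i\ne j$, the $P_j$ span a space of dimension $K$. Every $P$ in this space satisfies
$$\|P\|_V^2\le e^{NF+o(N)}\max_j\big|P(\lambda_j)/\lambda_j^{N-1}\big|^2.$$
It remains to compare this maximum with the integral in (11).

- For the quantile target, $\bar\mu$ gives mass at least $s^2/K$ to each $\lambda_j$.
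- For white noise, $\bar\mu$ is normalized arc length on the circle. The function $P(\lambda)/\lambda^{N-1}$ is a polynomial of degree less than $N$ in $1/\lambda$, so its squared maximum on the circle is at most $N$ times its mean square.

In both cases $\mathcal R\ge e^{-NF-o(N)}$ on this space. Together with (a), this proves (b).

**Proof of (c).** Suppose that $\frac1N\sum_j\delta_{\lambda_j}\to\tau\ne\sigma$ on $\hat L$ along a subsequence. Let $E$ be as in Lemma 6, and let $e_0=\min_SE$. We claim that $E(\lambda_0)<e_0$ for some $\lambda_0\in\operatorname{supp}\tau$.

We use the principle of domination [16, Theorem II.3.2]. Let $\tau_1,\tau_2$ be compactly supported measures of equal finite mass, where $\tau_1$ has finite logarithmic energy. If the inequality
$$\int\log|w-\xi|\,d\tau_1(\xi)\ge\int\log|w-\xi|\,d\tau_2(\xi)+\text{const}$$
holds $\tau_1$-almost everywhere, then it holds for all $w\in\mathbb C$.

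Suppose the claim fails, so that $\Phi_\tau\ge\Phi_\sigma+e_0$ on $\operatorname{supp}\tau$. In the variable $w=1/z$, both measures are supported on a circle, and this inequality shows that $\tau$ has finite energy. Domination gives $E\ge e_0$ everywhere. But $E$ is harmonic in $\operatorname{Re}z<1$ and takes the value $e_0$ on $S$. It is therefore constant in that half-plane, and equal to $E(0)=0$. So the two potentials agree outside the circle. Expanding them at $w=\infty$ shows that $\tau$ and $\sigma$ have the same Fourier coefficients. This contradicts $\tau\neq\sigma$ and proves the claim.

Now choose $j=j(N)$ with $\lambda_j\to\lambda_0$, and let $q=\prod_{i\ne j}(1-z/\lambda_i)$. Every polynomial $qR$ vanishes at all target points except possibly $\lambda_j$. By Lemma 6 and the min–max principle,
$$\liminf\frac1N\log c_K\ge F+e_0-E(\lambda_0)>F$$
along the subsequence, contrary to the hypothesis. Hence $\sigma$ is the only limit point. It has no mass at infinity, so the convergence also holds weakly on $\mathbb R$. ∎
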